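# When does the pseudo-likelihood algorithm for community detection stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-likelihood algorithm of Amini, Chen, Bickel and Levina alternates between fitting a mixture to block sums by EM and updating all node labels at once. It is run for a preset number of iterations, and it has not been known when the labels settle. We show that this is decided by a sharp threshold, which for the unconditional algorithm lies at exactly half the signal needed for exact recovery. Above the threshold, for any number of communities, all reasonable starting values lead to one and the same labeling in $O(\log n)$ iterations. Below it, under a nondegeneracy condition, the algorithm cycles forever even when started at the truth. For two symmetric communities, outside a thin set of degrees, it then stops from no reasonable starting value at all. We also treat the version conditional on degrees, and give a small modification that stops on both sides of the threshold.

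## 1. Introduction

Fast methods for finding communities in large networks often work by repeated relabeling: each node counts its neighbors in the current groups and moves to the group that explains these counts best. A standard statistical method of this kind is the pseudo-likelihood algorithm of Amini, Chen, Bickel and Levina [2], in its unconditional (UPL) and conditional (CPL) versions. Its authors report that a few label updates usually suffice for convergence. We ask when the updates converge at all.

We work with the stochastic block model. The labels $c=(c_1,\dots,c_n)$ are drawn independently from a distribution $\pi$ on $\{1,\dots,K\}$ with all $\pi_k>0$. Given $c$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with
$$\mathbb E[A_{ij}\mid c]=\rho S_{c_ic_j}/n.$$
Here $S$ is a fixed symmetric matrix with positive entries. We assume throughout that $\rho=\rho_n\to\infty$, arbitrarily slowly, and that $\rho=O(\log n)$.

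The accuracy of label updates is well understood. One update was shown to be consistent in [2], and related procedures attain optimal error rates [3, 9, 10, 12], most recently after any number of refits from a data-dependent start [11]. Such bounds force the labels to settle only when they allow no errors, and so only above the exact recovery threshold of [1, 6]. Below it they leave open whether the errors keep moving.

Much less is known about convergence. Wang et al. [8] gave a numerical example in which pseudo-likelihood does not converge, and proposed a different algorithm with an ascent property. Simultaneous threshold updates with fixed symmetric weights end in cycles of length at most two [4], and oscillations are familiar in label propagation [7]. These results do not say whether cycles occur under the block model, and they do not account for refitting the parameters. We know of no earlier threshold for convergence.

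Our main contribution is to find this threshold for the full algorithm, including the EM step. It lies strictly inside the region where exact recovery is impossible. Two different obstructions appear below it. The first comes from the symmetry of $A$, which pseudo-likelihood ignores: two adjacent undecided nodes can exchange labels forever. The second comes from refitting: when the tied nodes all join one group, the next EM fit sends them all to the other. The second obstruction cannot be avoided by a better starting value.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 gives an example. The proofs are in Section 5, a discussion is in Section 6, and two technical lemmas are in the Appendix.

## 2. Algorithms

### 2.1. Unconditional and conditional pseudo-likelihood

For a labeling $e$, the block sums of node $i$ form the vector $\mathbf b_i(e)$ with entries $b_{ik}(e)=\sum_jA_{ij}1(e_j=k)$. Write $\mathbf b_i=\mathbf b_i(c)$. For a nonnegative vector $x$, let $|x|$ be the sum of its coordinates, so that $d_i=|\mathbf b_i(e)|$ is the degree.

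The parameter is $\phi=(p,M)$, where $p$ holds the mixture weights and $\rho M$ is the matrix of Poisson means. The rows of $M$ are $m_l$. The factor $\rho$ is only a normalization, and the algorithm does not need to know it. The true value is $\phi_0=(\pi,\mu)$, with $\mu_{lk}=\pi_kS_{lk}$. The score of label $l$ is
$$s_l(\mathbf b;\phi)=\begin{cases}\log p_l+\sum_kb_k\log m_{lk}-\rho|m_l|&\text{(UPL)},\\[2pt] \log p_l+\sum_kb_k\log(m_{lk}/|m_l|)&\text{(CPL)},\end{cases}$$
and we put $g_{kl}=s_k-s_l$. For identifiability, we assume that the rows $\mu_l$ are distinct for UPL, and that no two are proportional for CPL.

Let $\tau_{il}\propto\exp s_l(\mathbf b_i(e);\phi)$ be the label probabilities. One EM step returns $F(e,\phi)=(p',M')$, where
$$p_l'=\frac1n\sum_i\tau_{il},\qquad m'_{lk}=\frac{\sum_i\tau_{il}b_{ik}(e)}{\rho\sum_i\tau_{il}}.\tag{1}$$
The label update is $G(e,\phi)_i=\arg\max_ls_l(\mathbf b_i(e);\phi)$, with exact ties going to the smallest index.

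*The algorithm of [2].* Given $e^0$, initialize $\phi$ by (1) with $\tau_{il}=1(e^0_i=l)$, multiplying each $m_{ll}$ by $n_l(e^0)/(n_l(e^0)-1)$, where $n_l(e)$ is the size of group $l$. Then, for $t=0,1,\dots$:

1. Replace $\phi$ by $F(e^t,\phi)$, and do this $N_t\ge1$ times. Let $\phi^t$ be the input to the last of these steps.
2. Set $e^{t+1}=G(e^t,\phi^t)$.

Our results hold simultaneously for all sequences $\{N_t\}$, and hence for any stopping rule for EM. We say that the algorithm *stops* if $e^t$ is eventually constant.

### 2.2. Initial labelings

Call $e^0$ *admissible* if it differs from $c$ on at most $\eta n$ nodes, where $\eta>0$ is a constant depending only on $\pi$ and $S$. It may depend on $A$ in any way. Up to naming the groups, any weakly consistent method provides such a start; see [5] for spectral clustering with perturbations.

The *symmetric model* has $K=2$, $\pi=(1/2,1/2)$ and
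$$\mu=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad 0<\beta<1.$$
In this model we follow [2] and allow much weaker starts. Fix any $\gamma\in(1/2,1)$. We also call admissible every labeling that matches exactly $\lfloor\gamma n_k(c)\rfloor$ labels in each community $k$.

### 2.3. A reluctant label update

Let $\bar d$ be the average degree. In the *reluctant* version of either algorithm, node $i$ keeps its current label in step 2 unless the best score exceeds the score of that label by more than
$$H_i=(1+d_i/\bar d)\log\bar d.$$
All nodes are still updated simultaneously.

## 3. Convergence results

For $k\ne l$, let $\nu^{kl}=\mu_l$ for UPL and $\nu^{kl}=(|\mu_k|/|\mu_l|)\mu_l$ for CPL. Define $w^{kl}_j=\log(\mu_{kj}/\nu^{kl}_j)$ and
$$D_{kl}=\max_{0\le\alpha\le1}\sum_j\Big[(1-\alpha)\mu_{kj}+\alpha\nu_j^{kl}-\mu_{kj}^{1-\alpha}(\nu_j^{kl})^\alpha\Big],\qquad D=\min_{k\ne l}D_{kl}.\tag{2}$$
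For UPL, $D$ is the Chernoff–Hellinger divergence of Abbe and Sandon [1], who showed that the exact recovery threshold is $\rho D=\log n$. In the symmetric model, $D=(1-\sqrt\beta)^2$ for both algorithms.

Let $\phi^*$ be the complete-data estimate, given by (1) with $e=c$ and $\tau_{il}=1(c_i=l)$. Let $c^*=G(c,\phi^*)$. Below, $\varepsilon\in(0,1/2)$ is fixed, $\|\cdot\|$ is the maximum norm, and "whp" means with probability tending to one. Every theorem applies to both UPL and CPL.

**Theorem 1 (Above the threshold).** *Assume $\rho D\ge(\frac12+\varepsilon)\log n$. Then whp, for every admissible $e^0$ and every $t\ge3\log n$,*
$$e^t=c^*\qquad\text{and}\qquad\|\phi^t-\phi^*\|\le n^{-1/2-\varepsilon/3}.$$

**Remark 1.** The limit depends neither on the start nor on the stopping rule for EM, even where exact recovery is impossible. The fitted parameters are asymptotically equivalent to the complete-data estimates and inherit their asymptotic normality. In this range, that answers a question raised in Remark 3 of [2].

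For the converse we use a nondegeneracy condition.

**(N)** For some pair $(k,l)$ with $D_{kl}=D$, the number $J=w^{kl}_k-w^{kl}_l=\log(S_{kk}S_{ll}/S_{kl}^2)$ is nonzero, and $w^{kl}_k/J$ is not an integer.

This holds for Lebesgue-almost every $S$. It also holds whenever $w_k^{kl}w_l^{kl}<0$, and so for UPL when $S_{kk}>S_{kl}$ for all $k\ne l$, and for CPL when $K=2$.

**Theorem 2 (Below the threshold).** *Assume (N) and $\rho D\le(\frac12-\varepsilon)\log n$. Then whp there is a start $e^0$ with $o(n)$ errors from which at least $ne^{-(2+o(1))\rho D}$ nodes change their labels at every iteration. For UPL one can take $e^0=c$. The same is true for CPL if the pair in (N) has $|\mu_k|=|\mu_l|$.*

**Remark 2.** A node is undecided between two labels with probability about $e^{-\rho D}$, so there are about $ne^{-2\rho D}$ adjacent pairs of undecided nodes. This is the source of the constant $1/2$. Each pair used in the proof can also be frozen in two different ways, so below the threshold the algorithm never forgets its start.

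Theorem 2 leaves open whether some better start leads to convergence. In the symmetric model none does, apart possibly from a thin set of degrees. For $z\ge1$, let $R_z$ be a random positive integer with $\mathbb P(R_z=r)\propto rz^{2r}/(r!)^2$, and put
$$\psi(z)=\inf_{j\ge0}|2\mathbb P(R_z>j)-1|,\qquad\mathcal N=\{z\ge1:\psi(z)<e^{-\sqrt z}\}.$$
The set $\mathcal N$ has finite Lebesgue measure (Lemma 8).

**Theorem 3 (No admissible start converges).** *In the symmetric model, assume $\rho D\le(\frac12-\varepsilon)\log n$ and $z=\rho\sqrt\beta\notin\mathcal N$. Then whp the algorithm stops from no admissible start. More precisely, there is a set $T'$, not depending on the start, with*
$$|T'|=(1+o(1))\frac{ne^{-\rho D}}{\sqrt{4\pi z}},$$
*such that the following hold for every admissible $e^0$ and every $t\ge3\log n$.*

*(a) All nodes of $T'$ have the same label in $e^t$.*

*(b) Their label in $e^{t+1}$ is opposite to their label in $e^t$ if $N_t\ge2$, and opposite to their label in $e^{t-1}$ if $N_t=1$.*

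*(c) Only $o(|T'|)$ other nodes change label.*

**Remark 3.** The nodes of $T'$ have equally many neighbors in the two communities. Placing them in group 1 adds the same amount to $m_{11}$ and $m_{21}$, and subtracts it from $m_{12}$ and $m_{22}$. A neighbor in group 1 then becomes weaker evidence than a neighbor in group 2, and the ties are broken the other way. This feedback has size about $e^{-\rho D}$ and competes with sampling noise of size about $n^{-1/2}$. The constant $1/2$ thus appears for a second, different reason.

**Theorem 4 (Reluctant updates).** *With no further condition on $\rho$, whp the reluctant algorithm stops from every admissible start, at a labeling with at most $ne^{-(1-o(1))\rho D}$ errors.*

## 4. Example: three equal communities

One of the simulation designs in [2] has three equal communities with equal weights, average degree $\lambda$ and out-in-ratio $\beta$. Condition (N) holds there, and $\rho D\sim\lambda(1-\sqrt\beta)^2/(1+2\beta)$ for both algorithms. The threshold is therefore
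$$\lambda=\frac{1+2\beta}{2(1-\sqrt\beta)^2}\log n.$$
For $n=10^6$ and $\beta=0.05,\ 0.1,\ 0.2$, this gives $\lambda\approx13,\ 18,\ 32$. These are leading-order values and not simulation results. They suggest that many large sparse networks lie on the oscillating side.

## 5. Proofs of convergence results

Constants $C$ and $\kappa>0$ do not depend on $n$, $t$ or the start. Write $n_k=n_k(c)$. By Chebyshev's inequality, whp $\|\phi^*-\phi_0\|\le n^{-1/2}\log n$. In Sections 5.1 and 5.3 we condition on a label vector with $|n_k-n\pi_k|\le\sqrt n\log n$ for all $k$. For both algorithms,
$$g_{kl}(\mathbf b;\phi_0)=\log(\pi_k/\pi_l)+w^{kl}\cdot\mathbf b-\rho(|\mu_k|-|\nu^{kl}|).\tag{3}$$

### 5.1. Reduction to the weak nodes

We first confine the errors to a small fixed set. The use of a well-behaved core together with the sparsity of small subgraphs follows Yun and Proutière [9]. The scarcity of edges between nodes with weak majorities was used for exact recovery by Mossel, Neeman and Sly [6].

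By the Chernoff bound, we can fix $L$ such that
$$\mathbb E[(\rho+d_i)1(d_i>L\rho)]\le e^{-4\rho D},\tag{4}$$
and such that the same holds with $d_i$ replaced by a Poisson variable with mean $\rho|\mu_k|$. There are $\delta_0>0$ and $C_0\ge1$ such that
$$|g_{kl}(\mathbf b;\phi)-g_{kl}(\mathbf b';\phi')|\le C_0\big(\tfrac12\|\mathbf b-\mathbf b'\|_1+\rho\|\phi-\phi'\|\big)\tag{5}$$
whenever $|\mathbf b|,|\mathbf b'|\le L\rho$ and $\phi,\phi'$ are within $\delta_0$ of $\phi_0$. Decrease $\delta_0$ so that $5C_0\delta_0\le D/4$.

For a fixed $\delta\in(0,\delta_0]$, define
$$\omega=e^{-(D-5C_0\delta)\rho},\qquad h_i=\min_{l\ne c_i}g_{c_il}(\mathbf b_i;\phi_0),\qquad y_i=\min\{1,e^{4C_0\delta\rho-h_i}\}.$$
Thus $\omega\le e^{-3\rho D/4}$. The set of *weak nodes* is $B=\{i:y_i=1\}$.

**Lemma 1.** *There is $\eta_0>0$ such that whp, for every set $X$ of at most $\eta_0n$ nodes:*

*(a) at most $|X|/2$ nodes have more than $\delta\rho$ neighbors in $X$;*

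*(b) $X$ lies in a set $\bar X$ with $|\bar X|\le2|X|$ such that no node outside $\bar X$ has more than $\delta\rho/2$ neighbors in $\bar X$.*

*Proof.* By the Chernoff and union bounds,
$$\mathbb P(\text{some }u\text{ nodes span at least }ru\text{ edges})\le\Big[\frac{en}u\Big(\frac{C\rho u}{rn}\Big)^r\Big]^u.\tag{6}$$
Take $r=\delta\rho/8$. If $\eta_0$ is small and $u\le2\eta_0n$, the bracket is $O(2^{-r})$. So whp every nonempty set of $u\le2\eta_0n$ nodes spans fewer than $\delta\rho u/8$ edges.

If (a) fails, choose a set $Y$ of such nodes with $|X|/2<|Y|\le|X|$. Then $X\cup Y$ has fewer than $3|Y|$ nodes and more than $\delta\rho|Y|/2$ edges, a contradiction. For (b), add offending nodes one at a time. After $|X|$ additions we would have $2|X|$ nodes spanning more than $\delta\rho|X|/2$ edges, again a contradiction. ∎

**Lemma 2.** *Whp there is a set $Z$, containing all nodes of degree above $L\rho$, with the following properties. Every node outside $Z$ has at most $\delta\rho$ neighbors in $W=B\cup Z$. The set $B$ contains at most $n\omega^3$ paths on three nodes. Finally,*
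$$\sum_iy_i\le n\omega,\qquad\sum_{i,j}A_{ij}y_iy_j\le n\omega^2,\qquad\sum_{i\in Z}(\rho+d_i)\le n\omega^3.\tag{7}$$

*Proof.* Condition on the edges inside a set $U$ of at most four nodes. The vectors $\mathbf b_i$, $i\in U$, are then independent. Let $i\in U$ and $c_i=k$, and let $\alpha$ attain the maximum in $D_{kl}$. By (3) and $1+x\le e^x$,
$$\mathbb Ee^{-\alpha g_{kl}(\mathbf b_i;\phi_0)}\le C\exp\Big\{\rho\sum_j\mu_{kj}(e^{-\alpha w^{kl}_j}-1)+\alpha\rho(|\mu_k|-|\nu^{kl}|)\Big\}=Ce^{-\rho D_{kl}}.$$
Since $\min\{1,e^x\}\le e^{\alpha x}$, the conditional mean of $y_i$ is at most $C\omega e^{-C_0\delta\rho}$.

The expected numbers of edges, of paths on three nodes and of stars with three leaves are all $O(n\rho^3)$, and $e^{-C_0\delta\rho}$ decays faster than any power of $\rho$. Markov's inequality now gives the bound on paths and the first two bounds in (7).

Let $Z_0$ consist of the nodes with degree above $L\rho$ or with at least three neighbors in $B$. The count of stars and (4) give $\mathbb E\sum_{i\in Z_0}(\rho+d_i)=o(n\omega^3)$. Take $Z=\bar Z_0$ from Lemma 1(b). The added nodes have degree at most $L\rho$, which gives the last bound in (7). A node outside $Z$ has at most $2+\delta\rho/2$ neighbors in $W$. ∎

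Let $X(e)=\{i\notin W:e_i\ne c_i\}$.

**Lemma 3.** *There is $\eta(\delta)>0$ such that whp, whenever $|X(e)|\le\eta(\delta)n$ and $\|\phi-\phi_0\|\le\delta$,*
$$|X(G(e,\phi))|\le\tfrac12|X(e)|,\qquad\|F(e,\phi)-\phi^*\|\le C\big(\omega+|X(e)|/n\big)\le\delta/2.$$
*The initial parameter computed from $e$ satisfies the same bound as $F(e,\phi)$, up to $O(1/n)$.*

*Proof.* Let $Y$ be the set of nodes with more than $\delta\rho$ neighbors in $X(e)$, so that $|Y|\le|X(e)|/2$. A node $i\notin Z\cup Y$ has at most $2\delta\rho$ mislabeled neighbors. By (5),
$$g_{c_il}(\mathbf b_i(e);\phi)\ge h_i-3C_0\delta\rho\quad(l\ne c_i),\qquad\text{and hence}\qquad1-\tau_{ic_i}\le Ky_i.\tag{8}$$
If also $i\notin B$, the true label leads by more than $C_0\delta\rho$. Thus $X(G(e,\phi))\subset Y$.

By (7) and (8),
$$\sum_i(\rho+d_i)|\tau_{il}-1(c_i=l)|+\sum_{j:e_j\ne c_j}(\rho+d_j)\le C\rho\big(n\omega+|X(e)|\big).$$
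The left side bounds the distance of both $\sum_i\tau_{il}b_{ik}(e)$ and $\rho\sum_i\tau_{il}$ from their complete-data values, which are of order $n\rho$. This proves the bound on $F$ when $\eta(\delta)$ is small. The last display also holds with $\tau_{il}=1(e_i=l)$, which covers the initial parameter. ∎

The constant in Section 2.2 is $\eta=\eta(\delta_0)$.

**Lemma 4.** *In the symmetric model, whp and uniformly over starts with overlap $\gamma$, after two iterations the labeling has $o(n)$ errors and the parameter is $\phi_0+o(1)$.*

*Proof.* Bernstein's inequality and a union bound over the $4^n$ pairs of node sets give, whp and for all $e$,
$$\sum_i\|\mathbf b_i(e)-\mathbb E\mathbf b_i(e)\|_1\le Cn\sqrt\rho.$$
Let $\phi[x]$ have equal weights and the symmetric matrix with diagonal entries $x+(1-x)\beta$ and off-diagonal entries $x\beta+1-x$. Suppose $e$ has overlap $x+o(1)$ with each community, where $x>1/2$. Then the average distance of $\mathbf b_i(e)/\rho$ from row $c_i$ of this matrix is $o(1)$.

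Now fix $x'>1/2$ and let $\phi$ range over a small fixed neighborhood of $\phi[x']$. At all but $o(n)$ nodes, the degree is $O(\rho)$ and the true label leads by at least $\kappa\rho$. So, uniformly in $\phi$, the labeling $G(e,\phi)$ has $o(n)$ errors and $F(e,\phi)=\phi[x]+o(1)$.

The initial parameter is $\phi[\gamma^2+(1-\gamma)^2]+o(1)$. Apply the above with $x=\gamma$ in the first iteration and $x=1$ in the second. ∎

Let $\zeta=C(\omega+n^{-1/2}\log n)$ with $C$ large, and note that $\rho\zeta\to0$. Call a pair $(e,\phi)$ *settled* if $e=c$ outside $W$ and $\|\phi-\phi_0\|\le\zeta$.

Apply Lemma 4 if needed, and then Lemma 3 with $\delta_0$ for $\lceil\log_2n\rceil+1$ iterations. This leaves $o(n)$ errors and a parameter $\phi_0+o(1)$, so Lemma 3 can be applied again with $\delta$. We obtain the following, whp.

**(S)** From every admissible start, all pairs to which $F$ or $G$ is applied in iterations $t\ge t_1=2\lceil\log_2n\rceil+4$ are settled. If $e^0=c$ outside $W$, this holds for all $t\ge0$.

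Note that $3\log n-t_1\to\infty$.

### 5.2. Proof of Theorem 1

Choose $\delta$ so small that $\omega\le n^{-1/2-\varepsilon/2}$. By (7), the set $Z$ is empty and $B$ contains no edge.

Let $t>t_1$. Then $\phi^t$ is the image under $F$ of a settled pair, so $\|\phi^t-\phi^*\|\le C\omega$ by Lemma 3. This proves the claim about the parameters.

If $i\notin B$, then $e_i^{t+1}=c_i=c_i^*$ by (8). If $i\in B$, all neighbors of $i$ lie outside $W$, so $\mathbf b_i(e^t)=\mathbf b_i$. By (5), the score differences at $\phi^t$ and at $\phi^*$ differ by $O(\rho\omega)=o(n^{-1/2-\varepsilon/4})$. By Lemma 7 in the Appendix, applied with $\varepsilon/4$, all score differences at $\phi^*$ exceed $n^{-1/2-\varepsilon/4}$ in absolute value. The two parameters therefore rank the labels in the same way, and $e_i^{t+1}=c_i^*$. ∎

### 5.3. Proof of Theorem 2

Take $\delta=\delta_0$. Let $(k,l)$ be the pair in (N), and write $\nu=\nu^{kl}$ and $w=w^{kl}$. Let
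$$I(x;m)=\sum_j[x_j\log(x_j/m_j)-x_j+m_j]$$
be the Poisson rate function.

*Step 1: a point undecided between $k$ and $l$ only.* The function maximized in (2) is strictly concave and vanishes at both endpoints, so its maximizer $\alpha$ lies in $(0,1)$. Put $x_j=\mu_{kj}e^{-\alpha w_j}$. The first-order condition gives
$$w\cdot x=|\mu_k|-|\nu|,\qquad I(x;\mu_k)=I(x;\nu)=D.\tag{9}$$
Thus $g_{kl}(\rho x;\phi_0)=O(1)$ by (3).

We claim that $g_{kl'}(\rho x;\phi_0)\ge\kappa\rho$ for each $l'\ne k,l$. Define $\nu',w',x'$ from $(k,l')$ in the same way. If the claim fails, then $x$ lies in the half-space $\{v:w'\cdot v\le|\mu_k|-|\nu'|\}$. The point $x'$ lies on its boundary, and the gradient of the strictly convex function $I(\cdot\,;\mu_k)$ at $x'$ is a negative multiple of $w'$. So $x'$ is the unique minimizer over the half-space, with value $D_{kl'}\ge D$. By (9), it follows that $x=x'$ and $D_{kl'}=D$.

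Both $\nu$ and $\nu'$ now have the form $(x_je^{r\ell_j})_j$ with $r>0$, where $\ell_j=\log(x_j/\mu_{kj})$. Both values of $r$ solve
$$\sum_jx_j(e^{r\ell_j}-1-r\ell_j)=D.$$
The left side is strictly increasing in $r>0$. Hence $\nu=\nu'$, which contradicts identifiability.

*Step 2: block sums for which one neighbor decides.* Let $g=g_{kl}(\cdot\,;\phi_0)$, and let $\mathbf 1_j$ be the $j$th unit vector. Adding $\mathbf 1_k$ to the argument adds $w_k/J$ to $g/J$, and adding $\mathbf 1_k-\mathbf 1_l$ adds $1$. By (N), there is an integer vector $\mathbf a=\rho x+O(1)$ with
$$g(\mathbf a+\mathbf 1_k)/J\in[\kappa,1-\kappa],\qquad g(\mathbf a+\mathbf 1_l)/J\in[\kappa-1,-\kappa].$$
If $\|\phi-\phi_0\|\le\zeta$, the scores at these two vectors move by $O(\rho\zeta)=o(1)$. Consider a node with block sums $\mathbf a$ plus one further neighbor, labeled $k$ or $l$. By Step 1 the node chooses between $k$ and $l$. It takes the label of that neighbor if $J>0$, and the other label if $J<0$.

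*Step 3: counting pairs.* Put $k'=l$ if $J>0$ and $\nu=\mu_l$, and put $k'=k$ otherwise. Call an edge *critical* if its endpoints have true labels $k$ and $k'$, and each has true block sums $\mathbf a$ when this edge is removed. Let $Q$ be the number of critical edges.

Let $q$ and $q'$ be the probabilities of $\mathbf a$ under independent Poisson coordinates with means $\rho\mu_k$ and $\rho\mu_{k'}$. By Stirling's formula and (9), both equal $e^{-(1+o(1))\rho D}$. They change by bounded factors when $\mathbf a$ changes by $O(1)$. Since $\rho=O(\log n)$, the corresponding binomial probabilities agree with them up to a factor $1+o(1)$, also after deleting boundedly many nodes. Therefore
$$\mathbb EQ\asymp n\rho qq'=ne^{-(2+o(1))\rho D}\to\infty.$$

For two disjoint pairs of nodes, condition on the four possible edges between them. One of these is present with probability $O(\rho/n)$, so the probability that both pairs are critical is $1+o(1)$ times the product. Distinct pairs sharing a node contribute $O(\rho(q+q')\mathbb EQ)=o(\mathbb EQ)$ to $\mathbb EQ^2$. By Chebyshev's inequality, whp $Q=(1+o(1))\mathbb EQ$.

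The endpoints of a critical edge lie in $B$. Discard the critical edges that belong to a path on three nodes of $B$; there are at most $2n\omega^3$. The rest are disjoint, and by (7) at most $n\omega^3$ of them contain a node of $Z$ or a neighbor of one. Discard these too. Since $\omega^3\le e^{-9\rho D/4}$, there remain $(1-o(1))Q$ edges, and their endpoints have no other neighbors in $W$.

*Step 4: the dynamics.* Label the endpoints of each remaining edge $(k,l)$ if $J>0$, and $(k,k)$ if $J<0$. Let $e^0=c$ elsewhere. When $\nu=\mu_l$, we can do this with $e^0=c$.

By (S), all other neighbors of these endpoints keep their true labels forever, and $\|\phi^t-\phi_0\|\le\zeta$ for all $t$. By Step 2, each edge alternates between $(k,l)$ and $(l,k)$ if $J>0$, and between $(k,k)$ and $(l,l)$ if $J<0$. The two other labelings of the edge by $k$ and $l$ stay fixed, as stated in Remark 2. ∎

### 5.4. Proof of Theorem 3

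Take $\delta=\delta_0$ and put $\xi=\rho\omega^2+n^{-1/2}\log^4n$. The assumption on $\rho D$ gives
$$\rho\xi=O(e^{-(1+\varepsilon)\rho D}).\tag{10}$$

Let $T$ be the set of *tied* nodes, those with $\mathbf b_i=(r_i,r_i)$ for some $r_i$. They have $h_i=0$, so $T\subset B$. Let $E$ consist of $Z$ and the nodes of $B$ with a neighbor in $W$. By (7),
$$\sum_{i\in E}(\rho+d_i)\le Cn\rho\omega^2.\tag{11}$$
Let $T'=\{i\in T\setminus E:r_i\ge1\}$. With $\sigma_i=1$ if $e_i=1$ and $\sigma_i=-1$ if $e_i=2$, define
$$\Delta(e)=\frac1{n\rho}\sum_{i\in T'}r_i\sigma_i.$$
By (7), $\Delta(e)=O(\omega)$.

Call $e$ *regular* if $e=G(e',\phi')$ for a settled pair $(e',\phi')$. Such a labeling equals $c$ outside $W$, where $c_i$ is also the majority label in $\mathbf b_i$. For $i\in B\setminus E$ we have $\mathbf b_i(e')=\mathbf b_i$, and the score difference is $(b_{i1}-b_{i2})\log(1/\beta)+o(1)$. A regular labeling therefore has two properties.

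**(R1)** Every node outside $T\cup E$ has the majority label of $\mathbf b_i$.

**(R2)** On $T'$, the label is determined by the sign of an affine function of $r_i$.

We compare the EM step with a symmetric reference. Let $\tau^0_{il}$ be the label probabilities at $(c,\phi_0)$. Let $f_{jk}$ be $1/2$ if $j\in T$, and otherwise the indicator that $k$ is the majority label of $\mathbf b_j$. Define
$$n_l^0=\sum_i\tau_{il}^0,\qquad O^0_{lk}=\sum_{i,j}A_{ij}\tau^0_{il}f_{jk},\qquad V_r=\#\{i:\mathbf b_i=(r,r)\}\quad(r\le L\rho/2).$$

These statistics have variance $O(n\rho^4)$. To see this, write $A_{ij}=1(U_{ij}\le\rho S_{c_ic_j}/n)$ with independent uniform $U_{ij}$. Then $A$ is contained in an Erdős–Rényi graph with mean degree $O(\rho)$ that does not depend on $c$. Resampling $c_j$ changes the block sums only at $j$ and its neighbors in that graph. It changes each statistic by at most a constant times one plus the sum of their degrees, which has second moment $O(\rho^4)$. Resampling $U_{ij}$ has an effect with probability $O(\rho/n)$, and the effect then has second moment $O(\rho^2)$. The Efron–Stein inequality gives the claim. So whp all these statistics are within $\sqrt n\log^3n$ of their means.

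Exchanging the names of the communities preserves the law of $(c,A)$. Hence there are deterministic $m_{\rm in}$ and $m_{\rm out}$ such that whp
$$\frac{n_l^0}n=\frac12+O(\xi),\qquad\frac{2O^0}{n\rho}=\begin{pmatrix}m_{\rm in}&m_{\rm out}\\ m_{\rm out}&m_{\rm in}\end{pmatrix}+O(\xi).\tag{12}$$
Also $\mathbb EV_r=nq_r(1+O(n^{-1}\log^2n))$, where $q_r=e^{-\rho(1+\beta)}z^{2r}/(r!)^2$. The Bessel asymptotics $I_0(2z)\sim e^{2z}/\sqrt{4\pi z}$ give
$$\sum_{r\ge1}q_r\sim\frac{e^{-\rho D}}{\sqrt{4\pi z}},\qquad q_0=e^{-\rho D-2z}.\tag{13}$$
Together with (4), (10) and (11), this gives the stated size of $T'$, and shows that $|(T\cup E)\setminus T'|=o(|T'|)$. Part (c) now follows from (S) and (R1).

**Lemma 5 (Feedback).** *Whp, uniformly over settled pairs $(e,\phi)$ with $e$ regular, and over $1\le r\le L\rho/2$,*
$$g_{12}\big((r,r);F(e,\phi)\big)=-(2+o(1))(\beta^{-1}-1)\,r\Delta(e)+O(\rho\xi).$$

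*Proof.* We first show that
$$\sum_i(\rho+d_i)|\tau_{il}-\tau^0_{il}|\le Cn\rho(\omega^2+\rho\zeta\omega)=O(n\rho\xi).\tag{14}$$
The nodes of $Z$ and their neighbors contribute $O(n\rho\omega^3)$. For any other node with a neighbor in $B$, (8) gives $|\tau_{il}-\tau_{il}^0|\le2y_i$, so by (7) these nodes contribute $O(n\rho\omega^2)$. Each remaining node has $\mathbf b_i(e)=\mathbf b_i$. Its log-odds for the true label differ from $h_i$ by at most $C_0\rho\zeta=o(1)$, and on that range the derivative of the logistic function is at most $y_i$. These nodes contribute $O(n\rho^2\zeta\omega)$. This proves (14).

Next,
$$\sum_i\tau_{il}b_{ik}(e)-O^0_{lk}=\sum_i(\tau_{il}-\tau^0_{il})b_{ik}(e)+\sum_j\big(1(e_j=k)-f_{jk}\big)\sum_iA_{ij}\tau^0_{il}.$$
The first sum on the right is $O(n\rho\xi)$ by (14). By (R1), only nodes $j\in T'\cup E$ contribute to the second, and those in $E$ contribute $O(n\rho\omega^2)$ by (11).

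For $j\in T'$, the first factor is $\sigma_j/2$ if $k=1$ and $-\sigma_j/2$ if $k=2$. Since $b_{jl}=r_j$ and $y_j=1$, the inner sum differs from $r_j$ by at most $\sum_iA_{ij}y_iy_j$. These errors add up to at most $n\omega^2$.

Combining this with (12) and (14), and writing $\Delta=\Delta(e)$, we find that $F(e,\phi)=(p',M')$ satisfies
$$p'_l=\frac12+O(\xi),\qquad M'=\begin{pmatrix}m_{\rm in}+\Delta&m_{\rm out}-\Delta\\ m_{\rm out}+\Delta&m_{\rm in}-\Delta\end{pmatrix}+O(\xi).$$
By Lemma 3, $M'=\mu+o(1)$, so $m_{\rm in}\to1$ and $m_{\rm out}\to\beta$. The row sums of $M'$ agree up to $O(\xi)$. So for both UPL and CPL,
$$g_{12}\big((r,r);F(e,\phi)\big)=r\log\frac{m_{\rm in}+\Delta}{m_{\rm in}-\Delta}-r\log\frac{m_{\rm out}+\Delta}{m_{\rm out}-\Delta}+O(\rho\xi).$$
Expanding the logarithms completes the proof. ∎

**Lemma 6 (Ties cannot be split evenly).** *If $z\notin\mathcal N$, then whp every regular $e$ has $|\Delta(e)|\ge e^{-(1+o(1))\rho D}$.*

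*Proof.* By (R2), there is an integer $j\ge0$ such that, on $T'$, $\sigma_i$ takes one value when $r_i>j$ and the opposite value when $r_i\le j$. By (4), (11) and the concentration of the $V_r$,
$$|\Delta(e)|=\frac1\rho\Big|\sum_{r>j}rq_r-\sum_{r\le j}rq_r\Big|+O(\xi)\ge\frac{\psi(z)}\rho\sum_{r\ge1}rq_r-O(\xi).$$
Now use $\psi(z)\ge e^{-\sqrt z}$, (13) and (10). ∎

To finish, let $t\ge t_1+2$. By (S), $\phi^t=F(e^{t'},\phi)$ for a settled pair with $e^{t'}$ regular, where $t'=t$ if $N_t\ge2$ and $t'=t-1$ if $N_t=1$. By Lemma 6 and (10), the main term in Lemma 5 dominates the error for every $r\ge1$. Hence in $e^{t+1}$ every node of $T'$ has $\sigma_i=-\operatorname{sign}\Delta(e^{t'})$. This proves (a). Once $T'$ is unanimous in $e^{t'}$, the sign of $\Delta(e^{t'})$ is its common value of $\sigma_i$, and (b) follows. ∎

### 5.5. Proof of Theorem 4

Whp $\bar d\asymp\rho$. In Lemmas 3 and 4, the nodes shown to receive their true labels have a lead of order $\rho$, while $H_i=O(\log\rho)$. So both lemmas and (S) hold for the reluctant algorithm. From time $t_1$ on, the errors lie in $W$, and $|W|\le2n\omega$. Since $\delta$ is arbitrary, this gives the error bound.

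Apply (6) with $r=7/5$. For $u\le2n\omega$ the bracket is $O(\rho^{7/5}\omega^{2/5})=o(1)$. Thus whp every nonempty subset of $W$ contains a node with at most two neighbors in that subset.

Suppose the set of nodes that change label infinitely often is nonempty, and choose such a node $i$ in it. From some time on, $\mathbf b_i(e^t)$ stays within $\ell_1$ distance 4 of a fixed vector $\tilde{\mathbf b}$. Since $\rho\zeta\to0$, for all $k,l$,
$$|g_{kl}(\mathbf b_i(e^t);\phi^t)-g_{kl}(\tilde{\mathbf b};\phi_0)|\le C\big(1+(\rho+d_i)\zeta\big)<H_i.$$
Every later change of $e_i$ therefore strictly increases $s_{e_i}(\tilde{\mathbf b};\phi_0)$. This can happen at most $K-1$ times, a contradiction. ∎

## 6. Discussion

Accuracy and convergence of pseudo-likelihood require quite different amounts of signal. Consistency needs only $\rho\to\infty$, convergence needs $\rho D$ to exceed $\frac12\log n$, and exact recovery by UPL needs twice that. On sparse networks one should therefore not wait for the labels to stop changing. A fixed number of iterations, as in [2], or the reluctant update avoids the problem.

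Several cases remain open. We have not treated the window $\rho D=(\frac12+o(1))\log n$, denser models in which $S$ varies with $n$, or data from the degree-corrected model. We also do not know whether the set $\mathcal N$ can be removed from Theorem 3. At those degrees the tied nodes can be divided almost evenly according to degree, which may cancel the feedback. Theorem 2 still applies there.

## Appendix: near ties and exceptional degrees

**Lemma 7.** *Fix $\varepsilon\in(0,1/2)$. Whp, $|g_{kl}(\mathbf b;\phi^*)|>n^{-1/2-\varepsilon}$ for all $k\ne l$ and all nonnegative integer vectors $\mathbf b$ with $|\mathbf b|\le L\rho$.*

*Proof.* Write $m^*_{ij}=p_j^*S_{ij}^*$, where $p^*_j=n_j/n$. The matrix $S^*$ is symmetric. Given a typical $c$, its entries on and above the diagonal are independent. Each is a binomial variable with variance of order $n\rho$, multiplied by a factor of order $1/(n\rho)$. Whp $p^*$ and $S^*$ are within $n^{-1/2}\log n$ of $\pi$ and $S$, and we work on this event.

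Fix $k,l,\mathbf b$. The second derivatives of $g_{kl}$ in $(p^*,S^*)$ are $O(\rho)$, so
$$g_{kl}(\mathbf b;\phi^*)=g_{kl}(\mathbf b;\phi_0)+\sum_ju_j(p_j^*-\pi_j)+\sum_{i\le j}v_{ij}(S^*_{ij}-S_{ij})+O(n^{-1}\log^3n),$$
with deterministic coefficients. Put $v_{ji}=v_{ij}$. We claim that $\max\{|u_k-u_l|,\|v\|\}\ge\kappa$, uniformly in $\mathbf b$, for large $n$.

For UPL,
$$u_k-u_l=\pi_k^{-1}+\pi_l^{-1}-\rho(S_{kk}+S_{ll}-2S_{kl}),$$
which is either a positive constant or diverges. For CPL with $\mathbf b=0$, we have $u_k-u_l=\pi_k^{-1}+\pi_l^{-1}$. For CPL with $\mathbf b\ne0$, put $\theta_k=\mu_k/|\mu_k|$. Then
$$S_{kj}v_{kj}=b_j-|\mathbf b|\theta_{kj}\quad(j\ne l),\qquad S_{lj}v_{lj}=|\mathbf b|\theta_{lj}-b_j\quad(j\ne k).$$
The vectors $\mathbf b-|\mathbf b|\theta_k$ and $\mathbf b-|\mathbf b|\theta_l$ have coordinate sum zero, so both have norm at most $C\|v\|$. Their difference has norm at least $\|\theta_k-\theta_l\|>0$. This proves the claim.

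We now bound the probability of a near tie, $|g_{kl}(\mathbf b;\phi^*)|\le n^{-1/2-\varepsilon}$. If some $|v_{ij}|\ge n^{-\varepsilon/2}$, condition on $c$ and on the other entries of $S^*$. A near tie confines the corresponding binomial variable to $O(\rho n^{1/2-\varepsilon/2})$ values, each of probability $O((n\rho)^{-1/2})$.

Otherwise, the sum involving $v$ is $O(n^{-1/2-\varepsilon/2}\log n)$, and $|u_k-u_l|\ge\kappa$. Condition on $n_j$ for $j\ne k,l$. A near tie confines $n_k$ to $O(n^{1/2-\varepsilon/2}\log n)$ values, each of probability $O(n^{-1/2})$.

In both cases the probability is $O(n^{-\varepsilon/2}\log n)$. A union bound over the $O(\log^Kn)$ choices of $(k,l,\mathbf b)$ completes the proof. ∎

**Lemma 8.** *The set $\mathcal N$ has finite Lebesgue measure.*

*Proof.* Let $\Phi_j(z)=\mathbb P(R_z>j)$. Differentiating,
$$\Phi_j'(z)=\frac2z\operatorname{cov}\big(R_z,1(R_z>j)\big)\ge\frac2z\Phi_j(z)(1-\Phi_j(z)).$$
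So for each integer $N\ge1$, the set of $z\in[N,N+1]$ with $|2\Phi_j(z)-1|<e^{-\sqrt N}$ is an interval of length $O(Ne^{-\sqrt N})$.

Also $\mathbb P(R_z=r+1)/\mathbb P(R_z=r)=z^2/(r(r+1))\le1/4$ for $r\ge2z$. Hence $\Phi_j(z)\le1/12$ for $j\ge2z+2$, and only $O(N)$ of these intervals are nonempty. The measure of $\mathcal N$ is at most $C\sum_NN^2e^{-\sqrt N}<\infty$. ∎

## References

[1] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *Proc. 56th IEEE FOCS*.

[2] Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* **41** 2097–2122.

[3] Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* **18**.

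[4] Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.* **30** 187–189.

[5] Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* **51** 538–561.

[6] Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* **21**.

[7] Raghavan, U. N., Albert, R. and Kumara, S. (2007). Near linear time algorithm to detect community structures in large-scale networks. *Phys. Rev. E* **76** 036106.

[8] Wang, J., Zhang, J., Liu, B., Zhu, J. and Guo, J. (2023). Fast network community detection with profile-pseudo likelihood methods. *J. Amer. Statist. Assoc.* **118**. arXiv:2011.00647.

[9] Yun, S.-Y. and Proutière, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems* **29**.

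[10] Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.* **48** 2575–2598.

[11] Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

[12] Zhou, Z. and Li, P. (2018). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
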